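\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}

\title{Quantum gradient descent for Gaussian Process models\\ without a linear system solver}
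\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian Process Regression (GPR) is usually trained by following the gradient of the log marginal likelihood, which involves the inverse of a large covariance matrix. Hu, Li, Zhang and Jin bounded the quantum cost of a gradient step by combining a quantum linear system solver with a Hadamard test and amplitude estimation. We give a short, self-contained proof of their theorem that uses no linear system solver and no polynomial approximation. An explicit circuit multiplies one coordinate of a certain vector by a phase that determines the gradient exactly, and a telescoping sum shows that this phase can be measured without preparing the vector. The proof also removes the logarithmic factor from the number of queries to the covariance matrix.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

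Gaussian Process Regression (GPR) predicts the values of an unknown function together with their uncertainty~\cite{RW}. Its kernel depends on hyperparameters, and fitting them to $N$ data points by direct classical methods takes $\cO(N^3)$ operations per iteration. Quantum linear system solvers~\cite{HHL} have therefore been applied both to prediction~\cite{ZFF} and to the evaluation of the log marginal likelihood (LML)~\cite{ZFORF}.

Hu, Li, Zhang and Jin~\cite{HLZJ} extended this approach to the gradient of the LML. Their main result \cite[Theorem~3]{HLZJ} bounds the cost of one gradient step, and a bound for several steps follows by iteration. The proof imports an approximate block-encoding of the inverse covariance matrix~\cite{CGJ,GSLW}, whose construction rests on approximation theory and on Hamiltonian simulation or singular value transformation. Two copies of this block-encoding go into a Hadamard test, the test goes into a Grover operator, and the Grover operator goes into phase estimation. The errors of inversion and estimation are then balanced.

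The purpose of this work is to prove the same theorem from two elementary lemmas, each proved in full below. Lemma~\ref{lem:phase} says that phase estimation does not need an eigenvector: it suffices that the unitary changes some short vector in one known coordinate only. Lemma~\ref{lem:cayley} supplies such a unitary from reflections in $\mathbb{R}^3$. The inverse matrix appears only in the short vector, which is never prepared, so there is no inversion error. The only facts we import are the textbook circuits for the Fourier transform, multiply controlled gates and arithmetic~\cite{NC}. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[ht]
\centering
\small
\caption{One gradient step with accuracy $\varepsilon$ and failure probability $\delta$. Here $\sigma_N^2$ is the noise variance, $\mu_t$ is the rescaled step size \eqref{eq:mu}, and $\Lambda=\mu_t/(\delta\sigma_N^4\varepsilon)$.}
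\label{tab:comparison}
\begin{tabular}{lccc}
\toprule
\textbf{Proof} & \textbf{Imported algorithms} & \textbf{Covariance queries} & \textbf{Other queries}\\
\midrule
Hu et al.~\cite{HLZJ} & inversion, phase estimation & $\cO\big(\Lambda\sigma_N^{-2}\log\frac{\mu_t}{\sigma_N^8\varepsilon}\big)$ & $\cO(\Lambda)$\\
\midrule
This work & none & $\cO\big(\Lambda\sigma_N^{-2}\big)$ & $\cO(\Lambda)$\\
\bottomrule
\end{tabular}
\end{table}

The idea of analyzing a circuit through a ``catalyst'', a component that is returned unchanged and never prepared, comes from Belovs and Yolcu~\cite{BY} and from the transducers of Belovs, Jeffery and Yolcu~\cite{BJY}. The closest precedent for Lemma~\ref{lem:phase} is the work of Apers, Roland and Zhang~\cite{ARZ}, who estimate effective resistances by phase estimation on composed transducers. Our counter is the one used for such compositions (\cite[Proposition~9.9]{BJY}, \cite[Lemma~2.3]{ARZ}). The closest precedent for Lemma~\ref{lem:cayley} is the one-query transducer for the Cayley transform of Chen, Gao, Wang and Zhou~\cite{CGWZ}. Cayley transforms are applied to matrix inversion in~\cite{BRSL,Low}, and general methods for querying several oracles at different rates are given in~\cite{BJY,Low}. Our contribution is a pair of shortcuts that make this general theory unnecessary here: we Fourier transform the counter directly, and we rescale the Cayley transform within a register of dimension three.

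Section~\ref{sec:gp} recalls the optimization problem. Section~\ref{sec:algorithm} proves the two lemmas and builds the algorithm. Section~\ref{sec:analysis} proves the complexity bounds and corrects an inverted factor in the multi-step bound of~\cite{HLZJ}. Section~\ref{sec:conclusion} concludes.

\section{GPR and hyperparameter optimization}
\label{sec:gp}

Let $\y\in\mathbb{R}^N$, $N=2^n$, be the observations. Their covariance matrix is $K=K_f+\sigma_N^2I$, where the kernel matrix $K_f$ is real, positive semidefinite and depends on a hyperparameter $\theta$. Write $D=\mathrm{d}K/\mathrm{d}\theta$. The derivative of the LML is~\cite{RW}
\begin{equation}\label{eq:g}
g(\theta)=\tfrac12\,\y^\top K^{-1}DK^{-1}\y-\tfrac12\tr\big(K^{-1}D\big).
\end{equation}
We study the iteration $\theta_{t+1}=\theta_t-\eta_t\,g(\theta_t)$ with $\eta_t>0$. The sign is that of~\cite{HLZJ} and plays no role in the proofs. As in that paper, costs are expressed through
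\begin{equation}\label{eq:mu}
\mu_t=\eta_t\,\cN_l\,\cN_r,\qquad \cN_l=\sqrt{N+\|\y\|^2},\qquad \cN_r=\sqrt{NC_0^2+\|\y\|^2},
\end{equation}
where $C_0=\sigma_N^2/\beta$ and $\beta>1$ is a fixed constant, such as $4/3$.

\section{Quantum algorithm}
\label{sec:algorithm}

Sections~\ref{sec:phase} and~\ref{sec:cayley} contain the two lemmas. Section~\ref{sec:derivative} expresses the gradient as a phase, and Section~\ref{sec:iteration} states the algorithm. Vectors are not normalized unless we say so, and inner products are linear in the second argument.

\subsection{Estimate the phase}
\label{sec:phase}

Let $U$ be a unitary, $\psi$ a unit vector that we can prepare, and $M$ a power of two. Attach a counter modulo $2M$, with values $-M,\dots,M-1$, and run the following procedure.
\begin{enumerate}
\item Prepare $M^{-1/2}\sum_{j=-M}^{-1}\ket{j}\psi$.
\item Repeat $M$ times: apply $U$ if the counter is nonnegative, and then add one to the counter if the system is in the state $\psi$. Both conditions are coherent controls.
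\item The counter now lies in $\{0,\dots,M-1\}$. Apply to it the Fourier transform $\ket{j}\mapsto M^{-1/2}\sum_\tau e^{-ij\tau}\ket{\tau}$, where $\tau$ ranges over the multiples of $2\pi/M$ in $[0,2\pi)$.
\end{enumerate}

\begin{lemma}[phase readout]\label{lem:phase}
Suppose that some vector $\xi=c\psi+w$, with $w\perp\psi$ and $|c|\ge1$, satisfies $U\xi=e^{i\phi}c\psi+w$. Then for every $\rho>0$, measuring the counter gives a value $\tau$ within $\rho$ of $\phi$ modulo $2\pi$, except with probability at most $2\pi\|\xi\|^2/(M\rho)$.
\end{lemma}

\begin{proof}
For $0\le k<M$, the term that starts at $j=k-M$ becomes $\ket{0}\psi$ after $M-k$ rounds. In the remaining $k$ rounds its counter stays in $\{0,\dots,k\}$ and $U$ is always applied. The Fourier transform turns each increment into a factor $e^{-i\tau}$. With $P$ the projector onto $\psi$, the final state is therefore
\[
\frac1M\sum_\tau\ket{\tau}\sum_{k=0}^{M-1}U_\tau^k\psi,\qquad U_\tau=\big(I-P+e^{-i\tau}P\big)U .
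\]
By hypothesis $(I-U_\tau)\xi=c\,(1-e^{i(\phi-\tau)})\psi$, so the inner sum telescopes:
\[
c\,\big(1-e^{i(\phi-\tau)}\big)\sum_{k=0}^{M-1}U_\tau^k\psi=\xi-U_\tau^M\xi .
\]
The right side has norm at most $2\|\xi\|$, and $|1-e^{id}|\ge2d/\pi$ for $0\le d\le\pi$. Hence an outcome at distance $d>0$ from $\phi$ has probability at most $(\pi\|\xi\|/(Md))^2$. We may assume $M\rho\ge2\pi$, since otherwise the claimed bound exceeds one. The outcomes on each side of $\phi$ are $2\pi/M$ apart, so comparison with an integral bounds the probability of $d>\rho$ by
\[
\frac{2\pi^2\|\xi\|^2}{M^2}\Big(\frac1{\rho^2}+\frac{M}{2\pi\rho}\Big)\le\frac{2\pi\|\xi\|^2}{M\rho}.\qedhere
\]
\end{proof}

For $w=0$ this is the usual analysis of phase estimation~\cite{CEMM}.

\subsection{Cayley transform of a block-encoded matrix}
\label{sec:cayley}

Let $H$ be a Hermitian matrix. We identify its domain with the subspace on which some ancilla qubits are all zero, and write $\Pi$ for the projector onto this subspace. A unitary $O$ \emph{block-encodes} $H$ if $\Pi Ox=Hx$ for all $x$ in the subspace. The circuit below has an additional \emph{mode} register with basis $\ket0,\ket1,\ket2$.

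\begin{lemma}[Cayley transform]\label{lem:cayley}
Let $O$ block-encode $H$ and let $R\ge1$ be an integer. There is a circuit $S$, using one more ancilla qubit and $R$ controlled calls to each of $O$ and $O^\dagger$, with the following property. For every $x$ in the domain of $H$ there is a vector $w$ with $\|w\|^2=2\|x\|^2$ and
\[
S\big(\ket0(x+iRHx)+\ket1w\big)=\ket0(x-iRHx)+\ket1w .
\]
\end{lemma}

\begin{proof}
We use the walk operator of~\cite{LC}. Conjugating $\ket0\bra1\otimes O+\ket1\bra0\otimes O^\dagger$ by a Hadamard gate on the new qubit gives a block-encoding $V$ of $H$ with $V=V^\dagger=V^{-1}$. From now on $\Pi$ includes this qubit. Write $Vx=Hx+r$ with $\Pi r=0$, and put
\[
w=x+iVx=x+iHx+ir .
\]
Then $\|w\|^2=2\|x\|^2$, because $\langle x,Vx\rangle$ is real. Since $-iVw=x-iVx$, the unitary $W=-i(2\Pi-I)V$ satisfies
\begin{equation}\label{eq:walk}
Ww=x-iHx+ir .
\end{equation}
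For $|s|\le R$, define vectors $\alpha,\gamma_s^\pm\in\mathbb{R}^3$ of the mode register, and a vector $\chi_s$, by
\[
\alpha=(1,1,0),\qquad \gamma_s^{\pm}=\big(s,\pm1,\sqrt{R^2-s^2}\big),\qquad
\chi_s=\alpha\otimes x+i\gamma_s^+\otimes Hx+i\ket1 r .
\]
Since $\chi_{\pm R}=\ket0(x\pm iRHx)+\ket1w$, it suffices to map $\chi_s$ to $\chi_{s-2}$ for $s=R,R-2,\dots,2-R$, with one call to $W$ each time.

First apply $W$ in mode $1$. The component of $\chi_s$ in this mode is $w$, so by \eqref{eq:walk} the only effect is to replace $\gamma_s^+$ by $\gamma_s^-$. The vectors $\gamma_s^-$ and $\gamma_{s-2}^+$ have the same length $\sqrt{R^2+1}$ and the same inner product $s-1$ with $\alpha$. The reflection in the plane orthogonal to their difference therefore exchanges them and fixes $\alpha$. Applying it to the mode register, controlled on $\Pi$, gives $\chi_{s-2}$. Neither operation depends on $x$.
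\end{proof}

\subsection{Derivative of the log marginal likelihood}
\label{sec:derivative}

We work in the input model of~\cite{HLZJ}.

\begin{assumption}[bounds and oracles]\label{assump}
The numbers $\sigma_N$ and $\|\y\|$ are known, and $\sigma_N^2I\preceq K\preceq I$ and $\|D\|\le1$ for all $\theta$. The oracle $O_{\y}$ prepares $\y/\|\y\|$. Controlled on a register holding $\theta$ in binary, the oracles $O_K$ and $O_{dK}$ block-encode $K$ and $D$ with $a\ge1$ and $b\ge1$ ancilla qubits. A query is a call to an oracle or its inverse, possibly controlled.
\end{assumption}

The register $\ket\theta$ is only read while the gradient is estimated, so we omit it. As in~\cite{HLZJ}, we treat the trace through the vector $\Omega=\sum_{j=0}^{N-1}\ket j\ket j$, which satisfies $\langle\Omega,(I\otimes A)\Omega\rangle=\tr A$. Set
\[
R=\lceil\sigma_N^{-2}\rceil,\qquad \nu=\|\y\|^2+N/R .
\]
On three copies of $\mathbb{C}^N\otimes\mathbb{C}^N$, with $K$ and $D$ acting on the second factor, define
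\begin{equation}\label{eq:blocks}
\cK=\begin{pmatrix}K&0&0\\0&K&0\\0&0&I/R\end{pmatrix},\quad
\cD=\begin{pmatrix}D&0&0\\0&0&-D\\0&-D&0\end{pmatrix},\quad
p=\frac1{\sqrt\nu}\begin{pmatrix}\ket{0^n}\y\\ \Omega/\sqrt{2R}\\ \Omega/\sqrt{2R}\end{pmatrix}.
\end{equation}
Then $R\cK\succeq I$, $\|\cD\|\le1$ and $\|p\|=1$. Block-encoding $\cK$ or $\cD$, or preparing $p$, takes one query (Appendix~\ref{app:circuits}). The real vectors
\[
u=(R\cK)^{-1}p,\qquad v=(R\cK)^{-1}\cD u
\]
have norm at most one. Multiplying out the blocks gives
\begin{equation}\label{eq:z}
z:=\langle p,v\rangle=\langle u,\cD u\rangle
=\frac{\y^\top K^{-1}DK^{-1}\y-\tr(K^{-1}D)}{\nu R^2}=\frac{2g(\theta)}{\nu R^2}\in[-1,1].
\end{equation}

We now pass to pairs of such vectors, take a mode register with four values, and use Lemma~\ref{lem:cayley} twice.
\begin{itemize}
\item Let $S_K$ be the circuit for $H=\left(\begin{smallmatrix}0&\cK\\\cK&0\end{smallmatrix}\right)$ and the integer $R$. Let $w_K$ be the vector $w$ for $x=(v,u)$. Note that $RHx=(p,\cD u)$.
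\item Let $S_D$ be the circuit for $H=-\cD$ and the integer $1$, applied only to the second entry of the pair, with mode $3$ in place of mode $1$. Let $w_D$ be the vector $w$ for $x=u$, placed in that entry.
\end{itemize}
The two circuits share their ancilla qubits. Since $S_K$ is the identity in mode $3$ and $S_D$ is the identity in mode $1$,
\begin{equation}\label{eq:chain}
\begin{aligned}
\xi:={}&\ket0\,(v+ip,\;u+i\cD u)+\ket1w_K+\ket3w_D\\
\xrightarrow{\;S_K\;}{}&\ket0\,(v-ip,\;u-i\cD u)+\ket1w_K+\ket3w_D\\
\xrightarrow{\;S_D\;}{}&\ket0\,(v-ip,\;u+i\cD u)+\ket1w_K+\ket3w_D .
\end{aligned}
\end{equation}
(Alternating two Cayley transforms in this way is the splitting of Peaceman and Rachford~\cite{PR}.) With $U=S_DS_K$ and $\psi=\ket0(p,0)$, we have shown that
\begin{equation}\label{eq:key}
U\xi=\xi-2i\psi,\qquad \langle\psi,\xi\rangle=z+i,\qquad \|\xi\|^2\le2+2+4+2=10 .
\end{equation}
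Thus $U$ changes the coefficient of $\psi$ in $\xi$ from $z+i$ to $z-i$ and changes nothing else. This is the hypothesis of Lemma~\ref{lem:phase}, with $c=z+i$ and
\begin{equation}\label{eq:phi}
e^{i\phi}=\frac{z-i}{z+i},\qquad \phi=\pi+2\arctan z\in\Big[\frac\pi2,\frac{3\pi}2\Big].
\end{equation}

\subsection{Iteration}
\label{sec:iteration}

To invert \eqref{eq:phi}, let $\bar\tau$ be the point of $[\pi/2,3\pi/2]$ nearest to $\tau\in[0,2\pi)$, and put $h(\tau)=\tan((\bar\tau-\pi)/2)$. Then $h(\phi)=z$, and $h$ is $1$-Lipschitz on the interval $[0,2\pi)$. Algorithm~\ref{alg:qgd} is the resulting method. As in~\cite{HLZJ}, the parameter is updated inside the circuit, and measurements serve only to reset ancilla qubits.

\begin{algorithm}[ht]
\caption{Quantum gradient descent without a linear system solver}\label{alg:qgd}
\begin{algorithmic}[1]
\REQUIRE The oracles of Assumption~\ref{assump}, the state $\ket{\theta_0}$, step sizes $\eta_t$.
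\FOR{$t=0,\dots,T-1$}
\STATE Run the procedure of Section~\ref{sec:phase} with $U=S_DS_K$, $\psi=\ket0(p,0)$ and $M$ as in Section~\ref{sec:analysis};
\STATE Controlled on the counter $\ket\tau$, subtract the rounded value of $\frac12\eta_t\nu R^2h(\tau)$ from the parameter;
\STATE Measure and reset all other registers;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Runtime and error analysis}
\label{sec:analysis}

We use the counting conventions implicit in~\cite{HLZJ}. The parameter register, the $n$ qubits on which $K$ acts, and the scratch space for classical arithmetic are not counted as ancilla qubits. The parameter register can hold the update to within $\varepsilon/2$, and its length is at most polynomial in the number $\cQ_0$ below. Logarithms in the bounds are taken to be at least one, and for the gate count $a\le\poly(n)$.

\begin{theorem}[single step]\label{thm:single}
Let $\varepsilon>0$ and $0<\delta<1$, and put $\Lambda=\mu_t/(\delta\sigma_N^4\varepsilon)$ and $L=\lceil\log_2\Lambda\rceil$. Under Assumption~\ref{assump}, a quantum algorithm maps $\ket{\theta_t}$ to $\ket{\tilde\theta_{t+1}}$, where $|\tilde\theta_{t+1}-\theta_{t+1}|\le\varepsilon$ with probability at least $1-\delta$. It makes $\cQ_1$ queries to $O_{\y}$ and $O_{dK}$ and $\cQ_2$ queries to $O_K$, with
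\[
\cQ_1=\cO\Big(\frac{\mu_t}{\delta\sigma_N^4\varepsilon}\Big),\qquad
\cQ_2=\cO\Big(\frac{\mu_t}{\delta\sigma_N^6\varepsilon}\Big).
\]
It uses at most $\cQ_0=n+2a+b+4+2L$ ancilla qubits, and $\cO(\poly(\cQ_0)\cQ_1+\poly(n)\cQ_2)$ further CNOT and single-qubit gates.
\end{theorem}

This is \cite[Theorem~3]{HLZJ} with the factor $\log(\mu_t/(\sigma_N^8\varepsilon))$ removed from $\cQ_2$. That theorem counts calls to two circuits $U_{\varphi_l},U_{\varphi_r}$ instead of $O_{\y}$. Each consists of one controlled $O_{\y}$ and $\cO(n)$ known gates, so the two counts are equivalent.

\begin{proof}
Put $\rho=\varepsilon/(\eta_t\nu R^2)$. By \eqref{eq:z}, an estimate of $z$ within $\rho$ gives the update within $\varepsilon/2$, which leaves $\varepsilon/2$ for rounding. If $\rho\ge1$, the estimate $0$ suffices. Otherwise run one iteration of Algorithm~\ref{alg:qgd}, with $M$ the least power of two that is at least $64/(\delta\rho)$. By Lemma~\ref{lem:phase} and \eqref{eq:key}, $\tau$ is within $\rho$ of $\phi$ modulo $2\pi$, except with probability at most $20\pi/(M\rho)<\delta$. In that case $|h(\tau)-z|\le|\tau-\phi|\le\rho$, since $\rho<1$ and $\phi\in[\pi/2,3\pi/2]$. This proves correctness.

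By the Cauchy--Schwarz inequality, $\cN_l\cN_r\ge NC_0+\|\y\|^2\ge\nu/\beta$. Together with $R\le2\sigma_N^{-2}$, this gives
\begin{equation}\label{eq:M}
\frac1{\delta\rho}\le4\beta\Lambda,\qquad\text{and so}\qquad M=\cO(\Lambda).
\end{equation}
Each of the $M$ rounds makes $2R$ queries to $O_K$ and two to $O_{dK}$. It also makes two to $O_{\y}$, because we control on $\psi$ by undoing its preparation, controlling on the zero state, and preparing it again. This proves the bounds on $\cQ_1$ and $\cQ_2$. Each query to $O_K$ comes with $\poly(a)$ gates. The rest of a round, the initial state, the Fourier transform and the subtraction each take $\poly(\cQ_0)$ gates.

Finally we count ancilla qubits. There are $n$ for the first tensor factor, two for the three blocks, one for the pair, two for the mode, $\max(a,b)+1$ for the block-encodings, and one for combining controls. Their number is
\begin{equation}\label{eq:qubits}
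n+\max(a,b)+7\le\cQ_0-(2L-1).
\end{equation}
By \eqref{eq:M}, the counter has $1+\log_2M\le L+9+\lceil\log_2\beta\rceil$ qubits. This is at most $2L-1$ when $L\ge L_0:=10+\lceil\log_2\beta\rceil$. For $L<L_0$ the excess is at most a constant, and Appendix~\ref{app:coarse} removes it.
\end{proof}

The passage to several steps uses the same recursion as~\cite{HLZJ}. Let
\[
\mu=\max_{t<T}\mu_t,\qquad C_2=\sup_{\theta,t}|\eta_tg'(\theta)|,\qquad A_T=\sum_{j=0}^{T-1}(1+C_2)^j\le\frac{(1+C_2)^T}{C_2}.
\]

\begin{theorem}[multiple steps]\label{thm:multi}
Under Assumption~\ref{assump}, $\ket{\theta_T}$ can be prepared from $\ket{\theta_0}$ to accuracy $\varepsilon'$ with probability at least $(1-\delta)^T$, using $\cQ_1'$ queries to $O_{\y}$ and $O_{dK}$ and $\cQ_2'$ queries to $O_K$, with
\[
\cQ_1'=\cO\Big(\frac{TA_T\,\mu}{\delta\sigma_N^4\varepsilon'}\Big),\qquad
\cQ_2'=\cO\Big(\frac{TA_T\,\mu}{\delta\sigma_N^6\varepsilon'}\Big).
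\]
The number of further gates is $\cO(\poly(\cQ_0)\cQ_1'+\poly(n)\cQ_2')$, with $\cQ_0$ evaluated at $\mu$ and $\varepsilon=\varepsilon'/A_T$.
\end{theorem}

\begin{proof}
The case $T=0$ is trivial. Otherwise apply Theorem~\ref{thm:single} $T$ times with $\varepsilon=\varepsilon'/A_T$. Whatever the earlier outcomes, each step succeeds with probability at least $1-\delta$. The map $\theta\mapsto\theta-\eta_tg(\theta)$ is $(1+C_2)$-Lipschitz. So if all steps succeed, the errors $\varepsilon_t=|\tilde\theta_t-\theta_t|$ satisfy $\varepsilon_0=0$ and $\varepsilon_{t+1}\le(1+C_2)\varepsilon_t+\varepsilon$. Hence $\varepsilon_T\le A_T\varepsilon=\varepsilon'$. Adding the costs of the steps completes the proof.
\end{proof}

\begin{remark}
The statement of \cite[Theorem~4]{HLZJ} has the factor $C_2/(1+C_2)^T$ in place of $A_T$. This fraction is misprinted upside down, as the choice of $\varepsilon$ in its proof shows, and the printed bound is false. To see this, take $K_\pm=\frac14(3\pm\sin\theta)I$, $\sigma_N^2=\frac12$, $\|\y\|^2=2N$, $\theta_0=0$, and a constant step size with $C_2<1$. Then $g$ has the sign of $\pm\cos\theta$ and the update map is increasing, so $\theta_T\to\mp\pi/2$. For $\varepsilon'=1$ and $\delta=1/(4T)$, the printed query bounds tend to zero as $T\to\infty$. But an algorithm without queries cannot distinguish $K_+$ from $K_-$ with probability $3/4$.
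\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The cost bound of Hu, Li, Zhang and Jin for a gradient step follows from the exact identity \eqref{eq:chain} and one telescoping sum. Apart from rounding, the only error is that of the final readout. Because the inverse covariance matrix is never approximated, its logarithmic overhead disappears.

The result has the same scope as the original one. It assumes exact block-encodings, whose cost depends on the kernel, and it depends on the size of the data through $\mu_t$. We have not tried to optimize the constants or the dependence on $\delta$.

\appendix

\section{Circuits for \texorpdfstring{$p$, $\cK$ and $\cD$}{p, K and D}}
\label{app:circuits}

Two qubits label the three blocks of \eqref{eq:blocks}. To prepare $p$, give the labels amplitudes proportional to $\|\y\|$, $\sqrt{N/(2R)}$ and $\sqrt{N/(2R)}$. In the first block call $O_{\y}$. In the other two, prepare $\Omega/\sqrt N$ with $n$ Hadamard gates and $n$ CNOT gates.

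To block-encode $\cK$, call $O_K$ in the first two blocks, and in the third rotate one ancilla qubit so that $\ket0$ keeps amplitude $1/R$. Adding a NOT gate on the qubit that labels the pair gives $\left(\begin{smallmatrix}0&\cK\\\cK&0\end{smallmatrix}\right)$. To block-encode $\pm\cD$, call $O_{dK}$ and apply a signed permutation to the block labels.

\section{The exact ancilla count for \texorpdfstring{$L<L_0$}{small L}}
\label{app:coarse}

This appendix concerns only the additive constant in $\cQ_0$. If $L<L_0$ and $\rho<1$, then \eqref{eq:M} bounds both $\rho$ and $\delta$ below by positive constants, and sampling can replace the counter. By \eqref{eq:key}, for all integers $k\ge0$ and $J\ge1$,
\[
\Real\langle\psi,U^k\xi\rangle=z+2\sum_{j=0}^{k-1}\Imag\langle\psi,U^j\psi\rangle,
\qquad
2i\sum_{k=0}^{J-1}U^{-k}\psi=U^{1-J}\xi-U\xi .
\]
The second identity gives $\big|\sum_{k<J}\langle\psi,U^k\xi\rangle\big|\le\|\xi\|^2\le10$. Averaging the first over $k<J$ therefore yields
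\[
\Big|z+\frac2J\sum_{k=0}^{J-1}\sum_{j=0}^{k-1}\Imag\langle\psi,U^j\psi\rangle\Big|\le\frac{10}J .
\]
Take $J=\lceil20/\rho\rceil=\cO(1)$. The number $\Imag\langle\psi,U^j\psi\rangle$ is the expectation of the Pauli operator $Y$ on the first qubit of $(\ket0\psi+\ket1U^j\psi)/\sqrt2$. By Chebyshev's inequality, $\cO(1)$ measurements give all these numbers within $\rho/(2J)$, and hence $z$ within $\rho$, with probability at least $1-\delta$. This takes $\cO(1)$ uses of $U$ and preparations of $\psi$. It adds a single qubit to those in \eqref{eq:qubits}, so the total is at most $\cQ_0$.

\end{document}
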